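# Graphon Mean-Field Subsampling: A Short Proof of a Corrected Optimality Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon Mean-Field Subsampling (GMFS) plans for a large population of agents using only $\kappa$ sampled neighbors. Anand, Hoffmann, Liaw and Wierman state that its optimality gap is $\tilde O(1/\sqrt\kappa)$ for all Lipschitz dynamics and every discount factor $\gamma$. We show that this statement is false, and give a short proof of a corrected theorem. The rate depends on an expansion constant $\Lambda$ of the dynamics. If $\gamma\Lambda<1$, the gap is $O(1/\sqrt\kappa)$, with no logarithm, and the printed inequality holds for all large $\kappa$. If $\gamma\Lambda\ge1$, we prove a slower rate, which a family of six-state examples attains. The proof consists of a coupling, a one-step estimate and a telescoping sum.

## 1 Introduction

Exact planning in cooperative multi-agent reinforcement learning needs a table whose size is exponential in the number $n$ of agents. Mean-field models keep only a histogram of each agent's neighbors, and graphons let those neighbors count unequally. The GMFS algorithm of Anand, Hoffmann, Liaw and Wierman [1] goes further: it trains on $\kappa+1$ agents and acts on a sample of $\kappa$ neighbors.

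Their main result [1, Theorem 4.3] asserts that, with probability at least $1-e^{-\kappa}/100$, at every state,

$$
V^{\pi^*}-V^{\pi^{\rm est}_\kappa}\le \frac{1}{4\sqrt\kappa(1-\gamma)}+\frac{2L_PR}{(1-\gamma)^2}\sqrt{\frac{|\mathcal S|\ln 2+|\mathcal A|\ln\frac{20R|\mathcal A|\kappa}{(1-\gamma)^2}}{2\kappa}}. \tag{$\star$}
$$

Here $R$ is the sup-norm of the reward and $L_P\ge1$ is a Lipschitz constant for the transitions. Their argument uses nested inductions on Bellman iterates, a tail bound for the sample, a union bound over action histograms and the performance difference lemma. This suggests a question:

> *When does this guarantee hold, and how short can its proof be?*

**We do not prove $(\star)$ at its printed strength, because it is false.** We prove a corrected bound for the same value function, sample size, iteration count and success probability.

### 1.1 Contributions

- **A short proof (§4, §5).** We average the small system's optimal value over the random sample. This average nearly solves the Bellman equation of the large system, which bounds the gap for all $\gamma$, $L_P$ and $\kappa$. We never compare the two optimal $Q$-functions, and we use only the variance of the neighbor sample.
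- **The exact range of the original claim (§4, Appendix B).** For given $\gamma$ and $L_P$, the inequality $(\star)$ holds on all instances for all large $\kappa$ if and only if $\gamma(1+L_P)<1$.
- **Two further limits (Appendix C).** Even in that range, "for all large $\kappa$" cannot be removed. The guarantee also does not transfer to the team return under independent execution.

### 1.2 Related Literature

**Subsampling.** GMFS builds on Anand, Karmarkar and Qu [2]. Transitions in their model do not depend on the histogram, and our counterexamples do not address it. Bayraktar, Bäuerle and Kara [3] also approximate mean-field control through a small subpopulation. They prove that finite-population values are Lipschitz under a condition analogous to $\gamma\Lambda<1$ [3, Lemma 4]. Our Lemma 5.1 is a variant of that result.

**Mean-Field Control.** The closest argument is that of Motte and Pham [6, 7], extended to non-exchangeable agents in [5]. They prove regularity of a value function, compare Bellman operators on it, and conclude by verification. That scheme and the form of our Hölder exponent are theirs. They work through the infinite-population control problem. Using the sampled finite-population value removes that intermediate problem and treats the GMFS policy directly.

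**Lower Bounds.** Yardim, Goldman and He [8] show that expansive dynamics amplify binomial fluctuations and slow the approximation of mean-field games. Appendix B adapts their mechanism to GMFS.

## 2 Preliminaries

**Notation.** We write $\mathrm{TV}(g,h)=\frac12\|g-h\|_1$. The sets $\mathcal G_\kappa$ and $\mathcal Z_\kappa$ consist of the histograms with denominator $\kappa$ on $\mathcal S$ and on $\mathcal S\times\mathcal A$. A distribution $z$ on $\mathcal S\times\mathcal A$ has state marginal $g_z$ and conditional action law $z(u\mid x)$, chosen arbitrarily when $g_z(x)=0$.

### 2.1 Problem Formulation

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $\gamma\in(0,1)$. A graphon $W$ gives agent $i$ probability weights $\bar w_{ij}\propto W(i/n,j/n)$ on the agents $j\ne i$. Its *field* is $g_i=\sum_j\bar w_{ij}\delta_{s_j}$. Fix a focal agent $i$ and write

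$$s=s_i,\qquad a=a_i,\qquad w_j=\bar w_{ij},\qquad g=g_i,\qquad z=\sum_jw_j\delta_{(s_j,a_j)}.$$

The focal agent earns $r(s,a,g)$ and moves according to $P(\cdot\mid s,a,g)$. Put $R=\|r\|_\infty\in(0,\infty)$ and $B=R/(1-\gamma)$.

**Assumption 2.1** (as in [1]). There is $L_P\ge1$ such that, for all $s,a,g,h$,

$$|r(s,a,g)-r(s,a,h)|\le2R\,\mathrm{TV}(g,h),\qquad \mathrm{TV}\big(P(\cdot\mid s,a,g),P(\cdot\mid s,a,h)\big)\le L_P\,\mathrm{TV}(g,h).$$

**Definition 2.2** (Expansion constant). Let $L\le L_P$ be the least Lipschitz constant of $P$ in $g$. Set

$$\rho=\sup_{x,y,u,g}\mathrm{TV}\big(P(\cdot\mid x,u,g),P(\cdot\mid y,u,g)\big),\qquad \Lambda=\rho+L\le1+L_P.$$

**Neighbor dynamics.** Given the joint state and action, agents move independently. Two conventions appear in [1]:

- *Own field* [1, §2.1]: neighbor $j$ moves according to $P(\cdot\mid s_j,a_j,g_j)$.
- *Common field* [1, proof of Lemma C.10]: it moves according to $P(\cdot\mid s_j,a_j,g)$.

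Our results hold under either convention.

**Value function.** In [1, §3 and Appendix D], a policy selects both $a$ and the neighbors' histogram $z$, and is paid the focal reward. Accordingly, our policies choose all agents' actions, and

$$V^\pi(\mathbf s)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,r\big(s(t),a(t),g(t)\big)$$

for the initial joint state $\mathbf s$. An optimal policy is denoted by $\pi^*$.

## 3 Graphon Mean-Field Subsampling

**The surrogate.** Fix $1\le\kappa\le n-1$. The surrogate is the system above with $\kappa+1$ agents and $W\equiv1$. By symmetry it is a Markov decision process with state $(s,g)$ and action $(a,z)$. Its optimal values satisfy

$$\hat Q(s,a,z)=r(s,a,g_z)+\gamma\,\mathbb E\hat V(s',g'),\qquad \hat V(s,g)=\max_{a\in\mathcal A,\ z\in\mathcal Z_\kappa:\ g_z=g}\hat Q(s,a,z).$$

Both are bounded in absolute value by $B$.

**Offline learning.** GMFS replaces each expectation by an average of $m$ simulated transitions. It then runs $T$ steps of value iteration from $Q_0=0$ and returns $Q_T$. We keep the parameters of [1]:

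$$\ell=\ln\big(200|\mathcal S|^2|\mathcal A|^2\kappa^{|\mathcal S||\mathcal A|}\big),\qquad m\ge\frac{25\kappa^2\gamma^2R^2\ell}{(1-\gamma)^4},\qquad T\ge\frac{2\ln(B\sqrt\kappa)}{1-\gamma}.$$

**The learned policy.** At each step, $\pi^{\rm est}_\kappa$ draws $\kappa$ neighbors independently from $w$ and forms their state histogram $\hat g$. It chooses $(a,\hat z)$ to maximize $Q_T(s,a,\hat z)$ subject to $g_{\hat z}=\hat g$, and the focal agent plays $a$. The extension of $\hat z$ to the full neighborhood is left unspecified in [1]. We let each neighbor $j$ draw its action independently from $\hat z(\cdot\mid s_j)$. None of our counterexamples depends on this choice.

**Definition 3.1** (Noise level). Put $\eta=0$ under the common-field convention, and $\eta=\max_{\mathbf s}\sum_jw_j\mathrm{TV}(g_j,g)$ otherwise. The *noise level* of a system is

$$\tfrac12\sqrt{|\mathcal S|\textstyle\sum_jw_j^2}+L\eta.$$

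Let $\sigma$ be the larger of the noise levels of the $n$-agent system and the surrogate.

The benchmark Bellman operator in [1] is that of the surrogate with $n-1$ neighbors [1, proof of Lemma B.3]. A surrogate with $p$ neighbors has $\sum_jw_j^2=1/p$ and $\eta\le1/p$. For that benchmark we therefore always have

$$\sigma\le\tfrac12\sqrt{|\mathcal S|/\kappa}+L_P/\kappa. \tag{1}$$

Under the common-field convention, (1) also holds for any graphon with $\sum_{j\ne i}W(i/n,j/n)\ge\kappa$, since then every $w_j\le1/\kappa$.

## 4 Theoretical Guarantees and Analysis

**Bellman noise.** The learning error is controlled by the standard generative-model argument (see [4] and [1, Lemma D.11]), which we give in Appendix A.

**Lemma 4.1.** With probability at least $1-e^{-\kappa}/100$, we have $\|Q_T-\hat Q\|_\infty\le\epsilon:=3/(2\sqrt\kappa)$.

A discrepancy $d$ between two fields can grow by a factor $\Lambda$ at each step. Its discounted total is

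$$H(d)=\sum_{t\ge0}\gamma^t\min\{1,\Lambda^td\}.$$

**Theorem 4.2** (Corrected optimality bound). Under Assumption 2.1, with probability at least $1-e^{-\kappa}/100$, at every state,

$$V^{\pi^*}-V^{\pi^{\rm est}_\kappa}\le\frac{3}{(1-\gamma)\sqrt\kappa}+\frac{20L_PR}{(1-\gamma)^2}\,H(\sigma).$$

**Corollary 4.3.** Suppose that (1) holds and $\gamma\Lambda<1$. On the same event,

$$V^{\pi^*}-V^{\pi^{\rm est}_\kappa}\le\frac{3}{(1-\gamma)\sqrt\kappa}+\frac{30L_PR}{(1-\gamma)^2(1-\gamma\Lambda)}\sqrt{\frac{|\mathcal S|}{\kappa}}.$$

In particular, $(\star)$ holds once $\kappa$ exceeds a threshold depending only on $\gamma,\Lambda,L_P,R,|\mathcal S|,|\mathcal A|$.

*Proof.* If $L_P>\sqrt\kappa$, the trivial bound $2B$ suffices. Otherwise (1) gives $\sigma\le\frac32\sqrt{|\mathcal S|/\kappa}$, and $H(\sigma)\le\sigma/(1-\gamma\Lambda)$. The last claim holds because the right side of $(\star)$ has order $\sqrt{(\ln\kappa)/\kappa}$. ∎

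For example, the transition kernel in the experiments of [1] has $\rho=0.1$ and $L=0.8$, so $\gamma\Lambda<1$ for every discount factor.

**The remaining regimes.** If $\Lambda>1$ and $0<d<1$, put $t_0=\lceil\log_\Lambda(1/d)\rceil$. Then $H(d)=d\sum_{t<t_0}(\gamma\Lambda)^t+\gamma^{t_0}/(1-\gamma)$. Hence, as $d\to0$,

$$H(d)=\begin{cases}\Theta\big(d\ln(1/d)\big)&\text{if }\gamma\Lambda=1,\\ \Theta(d^\alpha)&\text{if }\gamma\Lambda>1,\end{cases}\qquad\text{where }\alpha=\frac{\ln(1/\gamma)}{\ln\Lambda}. \tag{2}$$

Under (1), Theorem 4.2 gives gaps $O(\kappa^{-1/2}\ln\kappa)$ and $O(\kappa^{-\alpha/2})$ in these two cases. Both rates are attained.

**Theorem 4.4** (Counterexample). Fix $\gamma\in(0,1)$ and $L_P\ge1$ with $\gamma(1+L_P)\ge1$. For all large $\kappa$ and every odd $n>\kappa$, there is an instance satisfying Assumption 2.1 with

$$W\equiv1,\qquad|\mathcal S|=6,\qquad|\mathcal A|=2,\qquad R=1,\qquad\Lambda=1+L_P,$$

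and a state at which, with probability at least $1-e^{-\kappa}/100$,

$$V^{\pi^*}-V^{\pi^{\rm est}_\kappa}\ge\frac{\gamma}{112\Lambda}\,H\Big(\frac1{4\sqrt\kappa}\Big).$$

By (2), this contradicts $(\star)$ for large $\kappa$. For $L_P=1$ and $\gamma=0.95$, the gap decays only like $\kappa^{-0.037}$.

**Where the earlier argument fails.** The inductive step of [1, Lemma C.6] uses data processing to bound the distance between the next two fields by the distance between the current ones. Data processing requires the same kernel to act on both measures. Here the kernel depends on the measure, so the distance can grow.

## 5 Proof of Theorem 4.2

Put $\omega=2L_PB\,H$. This function is concave and nondecreasing, and it vanishes at $0$, so it is subadditive. From $\max\{1,L\}\le L_P$ and the definition of $H$,

$$2R+2\gamma BL\le2L_PB,\qquad \omega(d)=2L_PBd+\gamma\,\omega(\Lambda d)\quad(0\le d\le1). \tag{3}$$

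### Step 1: Continuity of the surrogate value

**Lemma 5.1.** For all $s\in\mathcal S$ and $g,h\in\mathcal G_\kappa$, we have $|\hat V(s,g)-\hat V(s,h)|\le\omega(\mathrm{TV}(g,h))$.

*Proof.* Start two surrogates at $(s,g)$ and $(s,h)$. Label their neighbors so that a fraction $d=\mathrm{TV}(g,h)$ of the states disagree. Run the first optimally, and let the second copy its actions agent by agent. Couple each agent's two moves maximally, independently across agents.

Let $D_t$ be the fraction of neighbors that disagree at time $t$, and let $\tau$ be the first time the focal states disagree. For $t<\tau$, the two fields seen by any agent are within $D_t$ of each other. An agent therefore disagrees after the next move with probability at most $LD_t$, plus $\rho$ if it disagrees now. Writing $e_t=\mathbb E[D_t\mathbf 1_{t<\tau}]$, we get

$$e_{t+1}\le\Lambda e_t,\qquad e_t\le\min\{1,\Lambda^td\},\qquad\Pr[\tau=t+1]\le Le_t.$$

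The two returns differ by at most $2R\sum_{t<\tau}\gamma^tD_t+2B\gamma^\tau$. By (3), this has expectation at most

$$(2R+2\gamma BL)\sum_t\gamma^te_t\le\omega(d).$$

The second surrogate uses a randomized history-dependent policy, so its expected return is at most $\hat V(s,h)$. Thus $\hat V(s,g)-\hat V(s,h)\le\omega(d)$. Now exchange $g$ and $h$. ∎

### Step 2: Sampling nearly commutes with the dynamics

Let $X_j$ be independent $\mathcal S$-valued variables, and let $Y=\sum_jv_j\delta_{X_j}$ for probability weights $v_j$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{TV}(Y,\mathbb EY)\le\tfrac12\sqrt{|\mathcal S|\textstyle\sum_x\operatorname{Var}Y(x)}\le\tfrac12\sqrt{|\mathcal S|\textstyle\sum_jv_j^2}. \tag{4}$$

In particular, the histogram $\hat g$ of $\kappa$ independent draws from $g$ has $\mathbb E\,\mathrm{TV}(\hat g,g)\le\sigma$. Define the *sampled value* of a joint state by

$$U(\mathbf s)=\mathbb E_{\hat g}\,\hat V(s,\hat g).$$

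A *rule* is a conditional action law $\phi(u\mid x)$. In either system, say that the neighbors *follow* $\phi$ if their actions are independent and $\mathbb Ez(x,u)=g(x)\phi(u\mid x)$. This covers two cases:

- each neighbor $j$ draws its action independently from $\phi(\cdot\mid s_j)$;
- the actions are deterministic, with histogram $z$, and $\phi=z(\cdot\mid\cdot)$.

**Lemma 5.2.** Fix $\mathbf s$ and $\hat g\in\mathcal G_\kappa$, and put $d=\mathrm{TV}(g,\hat g)$. Start the $n$-agent system at $\mathbf s$ and the surrogate at $(s,\hat g)$. Suppose that both focal agents play $a$ and both sets of neighbors follow $\phi$. If $\hat z$ is the surrogate's state-action histogram, then

$$\big|r(s,a,g)+\gamma\,\mathbb EU(\mathbf s')-\mathbb E\hat Q(s,a,\hat z)\big|\le2\omega(d)+3\omega(\sigma).$$

*Proof.* Put $F(h)=\sum_{x,u}h(x)\phi(u\mid x)P(\cdot\mid x,u,h)$. Changing first the mixing weights and then the kernel gives

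$$\mathrm{TV}(F(g),F(\hat g))\le d+Ld.$$

Let $(s',g')$ and $(\hat s',\hat g')$ be the next focal states and fields, and let $\tilde g'$ be a $\kappa$-sample from $g'$. The neighbors' next states are independent, and $\mathbb Eg'$ is within $L\eta$ of $F(g)$. So (4) gives $\mathbb E\,\mathrm{TV}(g',F(g))\le\sigma$. The same holds for $\hat g'$ and $F(\hat g)$. The triangle inequality along $\tilde g',\,g',\,F(g),\,F(\hat g),\,\hat g'$ yields

$$\mathbb E\,\mathrm{TV}(\tilde g',\hat g')\le Ld+d+3\sigma.$$

Couple the focal moves so that $\Pr[s'\ne\hat s']\le Ld$. Since $\mathbb EU(\mathbf s')=\mathbb E\hat V(s',\tilde g')$, Lemma 5.1 and Jensen's inequality bound the quantity in the statement by

$$2Rd+\gamma\,\mathbb E\big|\hat V(s',\tilde g')-\hat V(\hat s',\hat g')\big|\le(2R+2\gamma BL)d+\gamma\,\omega(Ld+d+3\sigma).$$

By (3) and $L\le\Lambda$, we have $(2R+2\gamma BL)d+\gamma\omega(Ld)\le\omega(d)$. Subadditivity finishes the proof. ∎

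### Step 3: Telescoping

Fix a learned table satisfying the bound in Lemma 4.1. Averaged over the sample $\hat g$, the error in Lemma 5.2 is at most $5\omega(\sigma)$, by Jensen's inequality. We apply this twice.

First take any joint action in the $n$-agent system, with histogram $z$. Let the surrogate's neighbors draw their actions from $z(\cdot\mid\cdot)$. Since $\hat Q(s,a,\hat z)\le\hat V(s,\hat g)$,

$$r(s,a,g)+\gamma\,\mathbb EU(\mathbf s')\le U(\mathbf s)+5\omega(\sigma). \tag{5}$$

Next take the pair $(a,\hat z)$ that $\pi^{\rm est}_\kappa$ chooses given $\hat g$. The true neighbors draw their actions from $\hat z(\cdot\mid\cdot)$. Since $\hat Q(s,a,\hat z)\ge\hat V(s,\hat g)-2\epsilon$,

$$\mathbb E_{\pi^{\rm est}_\kappa}\big[r(s,a,g)+\gamma U(\mathbf s')\big]\ge U(\mathbf s)-5\omega(\sigma)-2\epsilon. \tag{6}$$

Sum (5) with weights $\gamma^t$ along a trajectory of $\pi^*$, and sum (6) along a trajectory of $\pi^{\rm est}_\kappa$. As $U$ is bounded, the expectations telescope:

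$$V^{\pi^*}\le U+\frac{5\omega(\sigma)}{1-\gamma},\qquad V^{\pi^{\rm est}_\kappa}\ge U-\frac{5\omega(\sigma)+2\epsilon}{1-\gamma}.$$

Subtracting proves Theorem 4.2. ∎

## 6 Conclusion

The sampled value $U$ approximates both the optimal value and the value of the learned policy. The error has order $1/\sqrt\kappa$ when discounting outpaces the growth of discrepancies between fields, and can be much larger otherwise.

**Limitations and Future Work.** Our constants are not optimized, and the threshold in Corollary 4.3 for recovering $(\star)$ verbatim is very large. For a general graphon under the own-field convention, $\sigma$ contains a term $L\eta$ that does not shrink with $\kappa$. The theorem concerns the value function of [1], in which the policy also directs the neighbors. A general guarantee for independently acting agents would require a different algorithm (Example C.2).

## References

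[1] E. Anand, R. Hoffmann, S. Liaw and A. Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196, February 2026.

[2] E. Anand, I. Karmarkar and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*, 2025. arXiv:2412.00661.

[3] E. Bayraktar, N. Bäuerle and A. D. Kara. Finite approximations for mean field type multi-agent control and their near optimality. arXiv:2211.09633.

[4] M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. *Advances in Neural Information Processing Systems 11*, 1999.

[5] S. Mekkaoui and H. Pham. Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009.

[6] M. Motte and H. Pham. Mean-field Markov decision processes with common noise and open-loop controls. arXiv:1912.07883.

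[7] M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738.

[8] B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024. arXiv:2402.05757.

---

**Outline of the Appendices.**

- Appendix A proves Lemma 4.1, which completes the proof of the upper bound.
- Appendix B proves Theorem 4.4.
- Appendix C gives two counterexamples with $\gamma\Lambda<1$.

## A The Bellman Noise

*Proof of Lemma 4.1.* Put $D=|\mathcal S||\mathcal A|$. The table has $N=D\binom{\kappa+D-1}{D-1}\le D^2\kappa^D$ entries. Let $\xi$ be the largest error, over all entries, of the $m$-sample estimate of $\mathbb E\hat V(s',g')$. Hoeffding's inequality and a union bound give

$$\Pr\Big[\xi>B\sqrt{2(\ell+\kappa)/m}\Big]\le2Ne^{-\ell-\kappa}\le e^{-\kappa}/100.$$

The empirical Bellman operator is a $\gamma$-contraction, so $\|Q_{t+1}-\hat Q\|_\infty\le\gamma\|Q_t-\hat Q\|_\infty+\gamma\xi$. Also $\gamma^T\le e^{-(1-\gamma)T}\le1/(B^2\kappa)$. Outside the exceptional event,

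$$\|Q_T-\hat Q\|_\infty\le\gamma^TB+\frac{\gamma\xi}{1-\gamma}\le\min\Big\{B,\frac1{B\kappa}\Big\}+\frac1{5\sqrt\kappa}\sqrt{\frac2\kappa+\frac2\ell}\le\frac1{\sqrt\kappa}+\frac2{5\sqrt\kappa}<\epsilon.\qquad∎$$

This proof follows [1] in using one fixed empirical operator. If the samples are redrawn at every iteration, $\xi$ is replaced by a convex combination of errors $\xi_t$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi_t}\le2Ne^{\lambda^2B^2/(2m)}$ for $\lambda>0$. Jensen's inequality passes this to the combination, and Markov's inequality gives the same tail bound.

## B Proof of Theorem 4.4

In this instance, sampling error makes the surrogate predict an epidemic that never occurs. The learned policy then pays for useless insurance.

**The instance.** Put

$$L=L_P,\qquad\Lambda=1+L,\qquad d=\frac1{4\sqrt\kappa},\qquad c=\frac{\gamma H(d)}{16\Lambda}.$$

By (2), we may take $\kappa\ge16$ so large that $3/\sqrt\kappa<c\le1$.

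The actions are $0$ and $1$. The states are $+$, $-$ and the four pairs $(y,b)\in\{0,1\}^2$, where $y=1$ means infected and $b=1$ means insured. Let $p(g)$ be the infected mass of $g$, and set

$$q(g)=\min\Big\{1,\ L\max\big\{p(g),\ g(+)-\tfrac12\big\}\Big\}.$$

An agent that sees the field $g$ draws $Y\sim\mathrm{Bernoulli}(q(g))$. Its move and reward under action $a$ are as follows.

| State | Next state | Reward |
|---|---|---|
| $+$ or $-$ | $(Y,a)$ | $-ca$ |
| $(y,b)$ | $(\max\{y,Y\},b)$ | $-(1-b)\,p(g)$ |

The function $p$ is $1$-Lipschitz and $q$ has Lipschitz constant $L$. So Assumption 2.1 holds, with $R=1$ and $\rho=1$.

**The true system.** Start $(n-1)/2$ agents at $+$. Start the rest, including the focal agent, at $-$. Every field gives $+$ mass at most $\frac12$, so nobody is ever infected. All rewards are nonpositive, and declining insurance earns $0$. Hence $V^{\pi^*}=0$. It suffices to show that the learned policy buys insurance at time $0$ with probability at least $1/7$.

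**The sample.** The focal field has $g(+)=\frac12$. By the central limit theorem, the event

$$\hat g(+)\ge\tfrac12+2d+1/\kappa$$

has probability tending to $\Pr[\mathcal N(0,1)\ge1]>1/7$. Fix such a $\hat g$ and start the surrogate at $(-,\hat g)$.

**The surrogate epidemic.** Define $f(p)=p+(1-p)\min\{1,Lp\}$. This function is nondecreasing on $[0,1]$ and satisfies

$$p\le f(p)\le\Lambda p,\qquad f(p)\ge\Lambda p-L^2p^2.$$

Under either convention, each neighbor is infected at the first move with probability at least $\min\{1,2Ld\}\ge f(d)$. Later, when a fraction $p$ of the neighbors is infected, each healthy neighbor is infected with probability at least $\min\{1,Lp\}$.

Consider the process in which these probabilities are exactly $f(d)$ and $\min\{1,Lp\}$. If both processes use the same uniform variables, its infected set stays inside that of the surrogate. Let $p_t$ be its infected fraction for $t\ge1$, and put $p_0=d$.

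Given the past, $p_{t+1}$ is an average of $\kappa$ independent indicators. It has mean $f(p_t)$ and variance at most $f(p_t)/\kappa$. Therefore

$$\mathbb Ep_t\le\Lambda^td,\qquad \mathbb Ep_{t+1}^2\le\Lambda^2\,\mathbb Ep_t^2+\Lambda^{t+1}d/\kappa.$$

Since $\kappa d\ge1$ and $\Lambda\ge2$, iteration gives

$$\Lambda^{-2t}\,\mathbb Ep_t^2\le d^2+\frac d\kappa\sum_{u\ge1}\Lambda^{-u}\le2d^2.$$

The lower bound on $f$ now gives $\mathbb Ep_{t+1}\ge\Lambda\,\mathbb Ep_t-2L^2\Lambda^{2t}d^2$. Hence

$$\Lambda^{-t}\,\mathbb Ep_t\ge d-2L^2d^2\sum_{u=0}^{t-1}\Lambda^{u-1}\ge d\,(1-2\Lambda^td).$$

So $\mathbb Ep_t\ge\Lambda^td/2$ as long as $\Lambda^td\le1/4$. At the last such time, this bound is at least $1/(8\Lambda)$. Since $\mathbb Ep_t$ is nondecreasing,

$$\mathbb Ep_t\ge\frac{\min\{1,\Lambda^td\}}{8\Lambda}\qquad\text{for all }t.$$

**The decision.** Actions do not affect infection. For every $\hat z$ with marginal $\hat g$, we thus have

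$$\hat Q(-,1,\hat z)=-c,\qquad\hat Q(-,0,\hat z)\le-\sum_{t\ge1}\gamma^t\,\mathbb Ep_t\le-\frac{\gamma H(d)}{8\Lambda}=-2c.$$

Since $c>2\epsilon$, every table satisfying the bound in Lemma 4.1 selects $a=1$. The gap is therefore at least $c/7$. ∎

**Remark B.1.** The example applies equally to other readings of [1].

- More than half of the agents start in the focal agent's situation. Under independent execution [1, Algorithm 2], the team therefore loses at least $c/14$.
- Suppose the common-field surrogate resamples its neighbors from $z$ before each move. Its infected count is then binomial, with success probability at least $f(d)$ at the first move and $f(p)$ afterward. Monotonicity of $f$ and the same moment bounds give the same conclusion.

## C Two Further Counterexamples

**Example C.1** (The printed constants fail even when $\gamma(1+L_P)<1$). Take $\gamma=0.1$, $W\equiv1$, $|\mathcal S|=k$ and $\kappa=n-1=k^2$, with $k$ large. States never change, so we may take $L_P=1$. Let the focal field be the uniform distribution $g_0$. Put $\mathcal A=\{-1,1\}$, $\theta=0.35/\sqrt k$ and

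$$r(s,a,g)=a\min\{1,\ 2(\mathrm{TV}(g,g_0)-\theta)\}.$$

Then $R=1$ and Assumption 2.1 holds. Transitions are deterministic and ignore actions, so the learned policy plays $1$ whenever $\mathrm{TV}(\hat g,g_0)>\theta$.

Each count $\kappa\hat g(x)$ is $\mathrm{Bin}(k^2,1/k)$. The central limit theorem, with uniform integrability supplied by the second moment, gives

$$\sqrt k\;\mathbb E\,\mathrm{TV}(\hat g,g_0)\to1/\sqrt{2\pi}>0.39.$$

Changing one draw changes this distance by at most $1/\kappa$, so its variance is at most $1/k^2$ by the Efron–Stein inequality. By Chebyshev's inequality, the policy plays $1$ with probability $1-o(1)$ at each step. Each such play loses $4\theta$, so the gap is $(1.4-o(1))/((1-\gamma)\sqrt k)$.

The right side of $(\star)$ is $(\sqrt{2\ln2}+o(1))/((1-\gamma)^2\sqrt k)$. This is smaller, because $\sqrt{2\ln2}/0.9<1.31$.

**Example C.2** (Independent execution can lose a constant). Take any $\gamma$ and $\kappa$. Let $W\equiv1$ and $\mathcal S=\mathcal A=\{0,1\}$, with

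$$s'=a,\qquad r(s,a,g)=g(1)-\gamma a/2.$$

This is a prisoner's dilemma with $\Lambda=0$. By induction on $t\ge1$, the table $Q_t(s,a,z)$ equals $-\gamma a/2$ plus a function of $z$ alone. If each agent executes only its own greedy action, as in [1, Algorithm 2], everyone plays $0$. From the all-zero state, the average return is then $0$. If everyone always plays $1$, it is $\gamma/(2(1-\gamma))$. The team gap therefore does not tend to zero with $\kappa$.
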